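# Sharp weight-ratio thresholds for variable projection algorithms in weighted low-rank approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how unequal the weights of a Weighted Low-Rank Approximation (WLRA) problem may be before undamped variable projection iterations become unstable. For positive weights, let $\kappa$ be the largest ratio of two weights in the same column. If $\kappa<3+2\sqrt2$, the Kaufman (or Wiberg) iteration converges to a stationary point of the factorized problem, for every data matrix, rank and starting point.

Our main result is that this constant cannot be increased, even for local convergence. Under any larger bound on $\kappa$, there are open sets of problems whose global minimizer is unique and nondegenerate, yet unstable. For almost all of these problems, the iteration converges to the minimizer only from a null set of starting points. The examples have large rank and are built from mutually unbiased bases. They also give the exact local stability thresholds of the Golub-Pereyra iteration, $7+4\sqrt3$, and of a recent two-term quasi-Newton iteration, $1$.

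With missing values, no constant step length is safe. We give rank-one $n\times n$ problems whose global minimizer is unstable for both Gauss-Newton iterations unless the step length is $O(n^{-1/2})$.

## 1 Introduction

Let $X$ be a real $p\times n$ data matrix and $W$ a $p\times n$ matrix of nonnegative weights. The WLRA problem is
$$
\min_{\operatorname{rank}Y\le k}\ \varphi(Y)=\tfrac12\|X-Y\|_W^2,\qquad \|Z\|_W^2=\sum_{i,j}W_{ij}Z_{ij}^2 . \tag{P0}
$$
Variable projection writes $Y=AB$, eliminates $B$ by linear least squares, and applies a Newton-like method to the remaining function $\psi(A)$. The Jacobian of the residual is a sum of two terms, $-(M+L)$. The method of Golub and Pereyra [8] models the Hessian of $\psi$ by $M^TM+L^TL$, while that of Kaufman [11] keeps only $M^TM$. For matrix approximation, the second method goes back to Ruhe [16] and Wiberg [20]. Damped versions of both perform very well in computer vision benchmarks [9, 13].

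The theory is less complete. Ruhe and Wedin [17] compared the asymptotic rates of the two methods. Chen et al. [6] proved that they obey similar local error bounds when the dropped term is small. For a related Gauss-Newton method, Zilber and Nadler [21] obtained local recovery guarantees under restricted isometry or random sampling, for data of exactly or nearly low rank. Alternating least squares, in contrast, has a global guarantee for arbitrary data [14]. It is classical that a general Gauss-Newton method can be unstable at a minimizer with a large residual [7, Chapter 10]. These works do not say for which weights this can happen in (P0).

Our starting point is the monograph of Terray [19], which computes $M$, $L$ and the exact Hessian for general weights. It argues heuristically that $M^TM$ may be a better model than $M^TM+L^TL$. It then proposes a third model, $M^TM-L^TL$, and expects it to do at least as well as the other two [19, Section 5.3]. Its Gauss-Newton template accepts the full step whenever the cost does not increase [19, Section 6.1].

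We find the exact worst-case limits of these three models in terms of
$$
\kappa(W)=\max_j\frac{\max_iW_{ij}}{\min_iW_{ij}} .
$$
With unit steps, the thresholds are as follows.

| Iteration | Hessian model | Threshold for $\kappa(W)$ |
|---|---|---|
| Two-term quasi-Newton | $M^TM-L^TL$ | $1$ |
| Kaufman (Wiberg) | $M^TM$ | $3+2\sqrt2\approx5.83$ |
| Golub-Pereyra | $M^TM+L^TL$ | $7+4\sqrt3\approx13.93$ |

Below the threshold (at the threshold, for the first line), every nondegenerate local minimizer attracts the iteration, whatever the size of the residual. Above it, even a unique nondegenerate global minimizer can be unstable. For the Kaufman iteration, the same number also governs global convergence. Thus the worst-case order of the three models is the reverse of the heuristic one.

The positive results follow quickly from Wielandt's inequality. The main difficulty is to attain equality in that inequality at a point that can be certified as a *global* minimizer. Theorem 5.2 shows that no $2\times2$ example has an unstable global minimizer for either Gauss-Newton iteration with unit steps.

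The paper is organized as follows. Section 2 fixes the notation and recalls the tools. Section 3 proves the convergence results. Section 4 constructs the examples showing that they are sharp, and exhibits a cycle that the monotonicity test does not detect. Section 5 treats missing values, and Section 6 lists what remains open.

## 2 Definitions and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\odot$ for the entrywise product, and $Z_j$ for the $j$-th column of $Z$. For a symmetric operator $H$, we put $H[C]=\langle HC,C\rangle$.

### 2.1 Variable projection formulation

For $A\in\mathbb R^{p\times k}$, let $F_j=\operatorname{diag}(\sqrt{W_j})A$. We call $A$ *regular* if every $F_j$ has rank $k$. For positive weights, this means that $A$ has rank $k$.

For regular $A$, let $B$ be the unique minimizer of $\varphi(AB)$, and put
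$$
\psi(A)=\varphi(AB),\qquad r=\sqrt W\odot(X-AB),\qquad G=W\odot(X-AB).
$$
The normal equations read $A^TG=0$. The function $\psi$ is analytic and depends only on the range of $A$, a point of the Grassmann manifold $\mathrm{Gr}(p,k)$.

Three linear maps of $C\in\mathbb R^{p\times k}$ are defined column by column:
$$
\begin{aligned}
(MC)_j&=(I-F_jF_j^+)\operatorname{diag}(\sqrt{W_j})\,CB_j,\\
(QC)_j&=F_jF_j^+\operatorname{diag}(\sqrt{W_j})\,CB_j,\\
(LC)_j&=(F_j^+)^TC^TG_j .
\end{aligned}
$$
The matrix $MC$ is orthogonal to $QC$ and to $LC$, and $\|CB\|_W^2=\|MC\|^2+\|QC\|^2$. The Jacobian of $r$ is $-(M+L)$. The gradient and the Hessian $H$ of $\psi$ are [19, Sections 5.2 and 5.3]
$$
\nabla\psi=-GB^T=-M^Tr,\qquad H[C]=\|MC\|^2-\|LC\|^2+2\langle QC,LC\rangle . \tag{2.1}
$$
To check (2.1), expand $\varphi((A+C)(B+D))$ and put $e=\sqrt W\odot AD$. Twice the quadratic part is $\|MC\|^2+\|QC+e\|^2-2\langle LC,e\rangle$, which is minimized by $e=LC-QC$.

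Both $M$ and $L$ vanish on the directions $C=AZ$. At a stationary point, so does $H$. The directions with $A^TC=0$ are called *horizontal*. A regular local minimizer is *nondegenerate* if $H$ is positive definite on horizontal directions.

### 2.2 Variable projection iterations

For a parameter $\theta$ and a step length $\alpha>0$, we consider the iteration
$$
H_\theta=M^TM+\theta L^TL,\qquad C_i=-\alpha\,H_\theta(A_i)^+\nabla\psi(A_i),\qquad \operatorname{ran}A_{i+1}=\operatorname{ran}(A_i+C_i), \tag{2.2}
$$
where the iterates $A_i$ have orthonormal columns. The values $\theta=1$, $0$ and $-1$ give the Golub-Pereyra, Kaufman and two-term steps of minimum norm. The step $C_i$ is horizontal, so $A_i+C_i$ has rank $k$.

The matrices $MC$, $QC$ and $LC$ are unchanged when $(A,C)$ is replaced by $(AZ,CZ)$ with $Z$ invertible. Hence, wherever $H_\theta$ is nonsingular on horizontal directions, (2.2) defines an analytic map $T$ on $\mathrm{Gr}(p,k)$. At a stationary point, its derivative is
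$$
DT=I-\alpha H_\theta^{-1}H .
$$
We call the point *attracting* if the spectral radius of $DT$ is less than one, and *unstable* if it is greater than one.

Suppose that $H$ and $H_\theta$ are both positive definite on horizontal directions. Then $DT$ is diagonalizable, with real eigenvalues less than one. Stability is therefore decided by the quadratic form
$$
2H_\theta[C]-\alpha H[C]=(2-\alpha)\|MC\|^2+(\alpha+2\theta)\|LC\|^2-2\alpha\langle QC,LC\rangle . \tag{2.3}
$$
The point is attracting if this form is positive definite on horizontal directions, and unstable if it takes a negative value.

### 2.3 Linear algebra

With a number $\kappa\ge1$ we associate
$$
\mu=\frac{\kappa-1}{\kappa+1},\qquad q=\frac{\mu}{\sqrt{1-\mu^2}}=\frac{\kappa-1}{2\sqrt\kappa}. \tag{2.4}
$$

**Lemma 2.1.** *If $W>0$, $\kappa(W)\le\kappa$ and $C$ is horizontal, then*
$$
\|QC\|\le q\|MC\|,\qquad \|CB\|_W^2\le(1+q^2)\|MC\|^2 .
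$$

*Proof.* Let $\Omega$ be positive definite with condition number at most $\kappa$. Wielandt's inequality [10, Section 7.4] states that $(x^T\Omega y)^2\le\mu^2(x^T\Omega x)(y^T\Omega y)$ whenever $x^Ty=0$. Apply it with $\Omega=\operatorname{diag}(W_j)$, $y=CB_j$ and every $x\in\operatorname{ran}A$. Summing over $j$ gives $\|QC\|^2\le\mu^2(\|MC\|^2+\|QC\|^2)$, and both claims follow. $\square$

Two orthonormal bases of $\mathbb R^k$ are *unbiased* if $|e^Te'|=k^{-1/2}$ for every $e$ in the first and $e'$ in the second. We use the following theorem of Cameron and Seidel [5]; see also [3, 4].

**Theorem 2.2.** *If $k\ge4$ is a power of $4$, then $\mathbb R^k$ contains $k/2+1$ mutually unbiased orthonormal bases.*

## 3 Convergence below the thresholds

In this section, $W>0$ and $\kappa(W)\le\kappa$. The data matrix $X$ is arbitrary.

### 3.1 Global convergence

**Theorem 3.1.** *Let $\theta\ge0$ and*
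$$
0<\alpha<\frac{2}{1+q^2}=\frac{8\kappa}{(\kappa+1)^2}.
$$
*From every starting point, the iteration (2.2) never increases $\psi$ and satisfies $\sum_i\|\nabla\psi(A_i)\|^2<\infty$. Moreover, the approximations $Y_i=A_iB_i$ converge to a product $AB$, where $(A,B)$ is a stationary point of $(A,B)\mapsto\varphi(AB)$.*

*In particular, this holds for unit Kaufman and Golub-Pereyra steps if $\kappa<3+2\sqrt2$.*

*Proof.* The gradient lies in $\operatorname{ran}M^T\subset\operatorname{ran}H_\theta$, so $H_\theta C_i=-\alpha\nabla\psi(A_i)$. Since $\varphi$ is quadratic, Lemma 2.1 gives
$$
\begin{aligned}
\psi(A_{i+1})\le\varphi((A_i+C_i)B_i)&=\psi(A_i)-\tfrac1\alpha H_\theta[C_i]+\tfrac12\|C_iB_i\|_W^2\\
&\le\psi(A_i)-\Big(\frac1\alpha-\frac{1+q^2}2\Big)H_\theta[C_i].
\end{aligned}\tag{3.1}
$$
Put $\Delta_i=\psi(A_i)-\psi(A_{i+1})\ge0$, and let $c_1,c_2,\dots$ denote positive constants independent of $i$. The operator $H_\theta$ is bounded on the compact set of orthonormal matrices. Hence $\|\nabla\psi(A_i)\|^2\le c_1\Delta_i$, which proves the summability.

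By Pythagoras' theorem and (3.1),
$$
\|Y_{i+1}-(A_i+C_i)B_i\|_W^2=2\varphi((A_i+C_i)B_i)-2\psi(A_{i+1})\le2\Delta_i .
$$
We also have $\|C_iB_i\|_W^2\le c_2\Delta_i$. Thus $\|Y_{i+1}-Y_i\|^2\le c_3\Delta_i$, and
$$
\Delta_i\ge c_4\|\nabla\psi(A_i)\|\,\|Y_{i+1}-Y_i\| .
$$

We conclude by the standard Łojasiewicz argument [1]. Let $e_i=\psi(A_i)-\lim_l\psi(A_l)$. If some $e_i$ vanishes, the sequence $Y_i$ is eventually constant. Otherwise, apply the Łojasiewicz gradient inequality on a finite cover of the compact set of accumulation points of $(A_i)$. It gives $\tau\in(0,1)$ such that $\|\nabla\psi(A_i)\|\ge c_5e_i^{1-\tau}$ for large $i$. By concavity,
$$
e_i^\tau-e_{i+1}^\tau\ge\tau e_i^{\tau-1}\Delta_i\ge c_6\|Y_{i+1}-Y_i\| ,
$$
so $Y_i$ converges. Any accumulation point $A$ of $(A_i)$, with its optimal $B$, satisfies $AB=\lim Y_i$, $A^TG=0$ and $GB^T=0$. $\square$

### 3.2 Local convergence

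**Theorem 3.2.** *Let $\theta\ge0$ and $\alpha>0$ satisfy*
$$
(2-\alpha)(\alpha+2\theta)>\alpha^2q^2 . \tag{3.2}
$$
*Then every nondegenerate local minimizer of $\psi$ is attracting for (2.2).*

*Proof.* Let $C\ne0$ be horizontal. If $MC=0$, then (2.1) and Lemma 2.1 give $H[C]\le0$, a contradiction. Thus $m=\|MC\|>0$, and $H_\theta$ is positive definite on horizontal directions. With $l=\|LC\|$, the form (2.3) is at least
$$
(2-\alpha)m^2-2\alpha q\,ml+(\alpha+2\theta)l^2 ,
$$
which is positive by (3.2). $\square$

For unit steps, (3.2) reads $q^2<1+2\theta$. This is $\kappa<3+2\sqrt2$ for $\theta=0$ and $\kappa<7+4\sqrt3$ for $\theta=1$.

If $\kappa=1$, then $QC=0$ for horizontal $C$. In that case $H_{-1}$ and $H$ agree on horizontal directions, and the unit two-term step has $DT=0$ at every nondegenerate minimizer.

## 4 Failure above the thresholds

Equality in Lemma 2.1 suggests looking for a matrix $D$ such that $CB$ and $AD$ have entries of equal modulus, with large weights where their signs agree. These weights must be nearly invisible in most other directions, or they create competing minimizers. Unbiased bases provide both properties.

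### 4.1 A WLRA problem built from mutually unbiased bases

Let $k\ge4$ be a power of $4$. By Theorem 2.2, we can choose two disjoint families of $k/4$ bases each, all mutually unbiased. Let $\mathcal A$ consist of the vectors $\pm\sqrt k\,e$, with $e$ in a basis of the first family. Define $\mathcal B$ in the same way from the second family.

Index the rows by $(a,c)\in\mathcal A^2$ and the columns by $(b,d)\in\mathcal B^2$, so that $p=n=k^4/4$. Let $A$ and $C$ have rows $a^T$ and $c^T$. Let $B$ and $D$ have columns $b/\sqrt k$ and $d/\sqrt k$. All entries of $AB$, $AD$, $CB$ and $CD$ are then $\pm1$.

For $\mu,g\in[0,1)$, define
$$
S=(CB)\odot(AD),\qquad W_{ij}=1+\mu S_{ij},\qquad X_{ij}=(AB)_{ij}+g\,\frac{(CD)_{ij}}{W_{ij}} . \tag{4.1}
$$
Then $\kappa(W)=(1+\mu)/(1-\mu)$, in agreement with (2.4), and $W\odot(X-AB)=g\,CD$.

We regard $a,c,b,d$ as independent uniform random vectors. Each has mean zero and covariance $I$. For $p\times p$ matrices we use the normalized quantities
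$$
(P,R)=\frac{\langle P,R\rangle}{p^2},\qquad |P|=\frac{\|P\|}{p},\qquad |P|_{\rm op}=\frac{\sigma_1(P)}p .
$$
Thus $|P|_{\rm op}$ is the maximum of $\mathbb E[f(a,c)\,P\,h(b,d)]$ over functions with $\mathbb Ef^2=\mathbb Eh^2=1$. Also,
$$
|(P,R)|\le\sqrt{\operatorname{rank}R}\;|P|_{\rm op}\,|R| . \tag{4.2}
$$

For a $2k\times2k$ matrix $Z$ with $k\times k$ blocks $Z_{st}$, let
$$
V(Z)=AZ_{11}B+AZ_{12}D+CZ_{21}B+CZ_{22}D .
$$
These matrices have rank at most $2k$ and form a linear space $\mathcal V$. We have $|V(Z)|^2=\|Z\|^2/k$.

The first lemma rests on the usual orthogonality argument for unbiased bases [2, 3].

**Lemma 4.1.** *Let $x$ be uniform in $\mathcal A$ or in $\mathcal B$, and let $\tilde x=xx^T-I$. For every $k\times k$ matrix $Z$ and every real function $f$,*
$$
\mathbb E\langle Z,\tilde x\rangle^2\le4\|Z\|^2,\qquad \|\mathbb E[f(x)\tilde x]\|^2\le4\,\mathbb Ef^2 .
$$

*Proof.* For one basis $(e_l)$, the sum $\sum_l\langle Z,e_le_l^T-I/k\rangle^2$ is the squared norm of the projection of $Z$ on the traceless matrices that are diagonal in this basis. For unbiased bases these subspaces are orthogonal, since
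$$
\langle ee^T-I/k,\;e'e'^T-I/k\rangle=(e^Te')^2-1/k=0 .
$$
The sum over all $k^2/4$ basis vectors of the family is therefore at most $\|Z\|^2$. Since $\tilde x=k(ee^T-I/k)$, the first inequality follows. The second is its dual. $\square$

Entrywise multiplication by $S$ exchanges $AD$ and $CB$. The next lemma shows that it sends the orthogonal complement of these two matrices in $\mathcal V$ to matrices of very small spectral norm.

**Lemma 4.2.** *If $\operatorname{tr}Z_{12}=\operatorname{tr}Z_{21}=0$, then $|S\odot V(Z)|_{\rm op}\le\frac{18}k|V(Z)|$.*

*Proof.* We show that each block contributes at most $9k^{-3/2}\|Z_{st}\|$. This suffices, because $\sum_{s,t}\|Z_{st}\|\le2\|Z\|=2\sqrt k\,|V(Z)|$. The exchange $(a,c,b,d)\mapsto(c,a,d,b)$ preserves $S$, so only $Z_{12}$ and $Z_{11}$ need to be treated.

*The block $N=Z_{12}$.* The matrix $k^{3/2}S\odot(AND)$ has entries $(c^Tb)\operatorname{tr}(aa^TNdd^T)$. It is a Kronecker product, and the factor $(c^Tb)$ has normalized spectral norm one.

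Pair the other factor with functions $f(a)$ and $h(d)$ of mean square one. By Lemma 4.1, the result is
$$
\operatorname{tr}\big((\bar fI+P)\,N\,(\bar hI+R)\big),\qquad |\bar f|,|\bar h|\le1,\quad \|P\|,\|R\|\le2 .
$$
Since $\operatorname{tr}N=0$, its modulus is at most $(2+2+4)\|N\|$.

*The block $N=Z_{11}$.* The matrix $k^{3/2}S\odot(ANB)$ has entries $(c^Tb)(a^Td)(a^TNb)$. Pair it with $f(a,c)$ and $h(b,d)$ of mean square one, and put $u(a)=\mathbb E_c[fc]$ and $v(b)=\mathbb E_d[hd]$. Bessel's inequality gives $\mathbb E\|u\|^2\le1$ and $\mathbb E\|v\|^2\le1$. The pairing equals
$$
\mathbb E\big[v(b)^T(I+\tilde a)\,N\,(I+\tilde b)\,u(a)\big].
$$
We expand it into four terms, writing $\bar u=\mathbb Eu$ and $\bar v=\mathbb Ev$.

- The term $\bar v^TN\bar u$ has modulus at most $\|N\|$.
- Lemma 4.1, applied to each coordinate of $N\tilde b\bar u$, gives $\mathbb E\|N\tilde b\bar u\|^2\le4\|N\|^2$. So the term containing only $\tilde b$ has modulus at most $2\|N\|$.
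- The term containing only $\tilde a$ is bounded by $2\|N\|$ in the same way.
- The last term is $\sum_{l,m}\sum_{s,t}\mathbb E[\tilde a_{ls}u_m]\,N_{st}\,\mathbb E[\tilde b_{tm}v_l]$. By Lemma 4.1, each of the two arrays of expectations has sum of squares at most $4$. The Cauchy-Schwarz inequality bounds the term by $4\|N\|$.

The total is at most $9\|N\|$. $\square$

### 4.2 Computation and properties of its global minimizer

**Theorem 4.3.** *Suppose that $\delta=1-\max(\mu,g)-36/\sqrt k>0$. For the data (4.1) and every $Y$ of rank at most $k$,*
$$
\varphi(Y)-\varphi(AB)\ge\tfrac\delta2\|Y-AB\|^2 . \tag{4.3}
$$
*Thus $AB$ is the unique solution of (P0), and $A$ is a nondegenerate minimizer of $\psi$. The direction $C$ is horizontal and satisfies*
$$
\|MC\|^2=(1-\mu^2)p^2,\qquad\|LC\|^2=g^2p^2,\qquad\langle QC,LC\rangle=\mu g\,p^2 . \tag{4.4}
$$

*Proof.* The orthogonal projection of $Y$ on $\mathcal V$ is obtained by multiplying $Y$ by a projector on each side. It is therefore $V(Z)$ for some $Z$ of rank at most $k$. Let $z$ be the $2\times2$ matrix with entries $z_{st}=\operatorname{tr}(Z_{st})/k$. With $E=Y-AB$,
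$$
\frac2{p^2}\big(\varphi(Y)-\varphi(AB)\big)=|E|^2+\mu\,(S\odot E,E)-2gz_{22}. \tag{4.5}
$$

Decompose $E$ into the mutually orthogonal parts
$$
E_0=z_{12}AD+z_{21}CB,\qquad E_1=V(Z)-AB-E_0,\qquad R=Y-V(Z).
$$
With $\rho=\|Z-z\otimes I\|^2/k=\|Z\|^2/k-\|z\|^2$, we have
$$
|E|^2=(z_{11}-1)^2+z_{22}^2+z_{12}^2+z_{21}^2+\rho+|R|^2 . \tag{4.6}
$$

*The weight term.* The matrix $S\odot E_0=z_{12}CB+z_{21}AD$ is orthogonal to $E_1$ and to $R$. Hence
$$
(S\odot E,E)=2z_{12}z_{21}+(S\odot E_1,E_1+2R)+(S\odot R,R).
$$
The matrix $E_1+2R$ belongs to $2Y+\mathcal V$, so its rank is at most $3k$. By (4.2) and Lemma 4.2,
$$
|(S\odot E_1,E_1+2R)|\le\frac{18}{\sqrt k}\sqrt{3|E_1|^2\big(|E_1|^2+4|R|^2\big)}\le\frac{36}{\sqrt k}\big(|E_1|^2+|R|^2\big).
$$
Since the entries of $S$ are $\pm1$, we conclude that
$$
\mu\,(S\odot E,E)\ge2\mu z_{12}z_{21}-\mu|R|^2-\frac{36}{\sqrt k}|E|^2 . \tag{4.7}
$$

*The rank constraint.* Let $O$ be an orthogonal polar factor of $z$. The matrix $O\otimes I$ is orthogonal and $Z$ has rank at most $k$, so
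$$
k\big(\sigma_1(z)+\sigma_2(z)\big)=\langle O\otimes I,Z\rangle\le\sqrt k\,\|Z\| .
$$
Squaring gives $2|\det z|\le\rho$. Therefore
$$
\begin{aligned}
-2z_{22}&=2(z_{11}-1)z_{22}-2z_{12}z_{21}-2\det z\\
&\ge-(z_{11}-1)^2-z_{22}^2-2z_{12}z_{21}-\rho .
\end{aligned}\tag{4.8}
$$

By (4.7) and (4.8), the right side of (4.5) is at least
$$
\Big(1-\frac{36}{\sqrt k}\Big)|E|^2-g\big[(z_{11}-1)^2+z_{22}^2+\rho\big]-|\mu-g|\,(z_{12}^2+z_{21}^2)-\mu|R|^2 .
$$
By (4.6), this is at least $\delta|E|^2$, which proves (4.3).

*Nondegeneracy.* Let $C'\ne0$ be horizontal. The distance from $AB$ to the matrices with range in $\operatorname{ran}(A+tC')$ is $|t|\,\|C'B\|+o(t)$. So (4.3) gives $H[C']\ge\delta\|C'B\|^2$, which is positive because $B$ has rank $k$.

*The direction $C$.* We have $A^TC=0$ and $A^TA=C^TC=pI$. Since $S$ is odd in $c$, we also have $F_j^TF_j=pI$. Next,
$$
\operatorname{diag}(W_j)\,CB_j=CB_j+\mu AD_j,\qquad G_j=g\,CD_j .
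$$
It follows that $(QC)_j=\mu F_jD_j$ and $(LC)_j=gF_jD_j$. Finally, $\|F_jD_j\|^2=p$ and $\|CB\|_W^2=\sum_{i,j}W_{ij}=p^2$. This gives (4.4). $\square$

### 4.3 Sharpness of the thresholds

We can now prove the converse of Theorem 3.2.

**Theorem 4.4.** *Let $\theta\ge0$, $\alpha>0$ and $\kappa>1$ satisfy*
$$
(2-\alpha)(\alpha+2\theta)<\alpha^2q^2 . \tag{4.9}
$$
*For every sufficiently large power $k$ of $4$ and $p=n=k^4/4$, there is a nonempty open set of data $(X,W)$, with $W>0$ and $\kappa(W)<\kappa$, on which the following hold.*

1. *Problem (P0) has a unique solution. It is nondegenerate, and it is unstable for (2.2).*
2. *For almost all data in the set, the starting subspaces from which (2.2) converges to this solution form a null set of $\mathrm{Gr}(p,k)$.*

*Proof.* Choose $\mu$ slightly below $(\kappa-1)/(\kappa+1)$, so that (4.9) still holds with $q^2=\mu^2/(1-\mu^2)$. Put $g=\alpha\mu/(\alpha+2\theta)\le\mu$, and take $k$ large enough for Theorem 4.3. By (2.3) and (4.4),
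$$
\frac{2H_\theta[C]-\alpha H[C]}{p^2}=(2-\alpha)(1-\mu^2)-\frac{\alpha^2\mu^2}{\alpha+2\theta}<0 .
$$
As in the proof of Theorem 3.2, $H_\theta$ is positive definite on horizontal directions. So the minimizer is unstable.

The function $\psi$ depends smoothly on $(X,W)$, and $\mathrm{Gr}(p,k)$ is compact. A unique nondegenerate minimizer therefore persists under small perturbations of the data, and varies continuously. Instability persists as well. This proves the first assertion.

For the second, we first show that the orbits trapped near the minimizer form a null set. Take local coordinates $(x',x'')$ that diagonalize $DT$, where $x'$ corresponds to the eigenvalues of modulus greater than one. Choose $\varepsilon>0$ such that these moduli are at least $1+3\varepsilon$. On a small closed ball, the nonlinear part of $T$ is $\varepsilon$-Lipschitz for the norm $\max(\|x'\|,\|x''\|)$.

Suppose that two orbits stay in this ball, and that their difference $\xi$ satisfies $\|\xi'\|\ge\|\xi''\|$. After one step, this inequality still holds, and $\|\xi'\|$ has been multiplied by at least $1+2\varepsilon$. The two orbits must therefore coincide. So the closed set $\mathcal T$ of points whose orbits stay in the ball meets each fibre $x''=\text{const}$ at most once. By Fubini's theorem, $\mathcal T$ is null.

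It remains to pull this null set back. In the chart $A=\binom IZ$, the map $T$ and its Jacobian determinant are rational functions of $(X,W,Z)$. Take all weights equal to one, $X=I_p$ and $Z=0$. This is a stationary point with $H=0$ and $H_\theta=(1+\theta)I$ on horizontal directions, so $DT=I$. The determinant is thus not identically zero.

For almost every $(X,W)$, it follows that $T$ is defined and is a local diffeomorphism outside a closed null set $\mathcal N$. Preimages of null sets under this restriction of $T$ are null. An orbit converging to the minimizer must meet $\mathcal N\cup\mathcal T$. Considering the first time it does so, we see that its starting point lies in a countable union of null sets. $\square$

For $\theta=0$, condition (4.9) reads $\alpha>2/(1+q^2)$. The step-length bound of Theorem 3.1 is therefore optimal for the Kaufman iteration, for every $\kappa>1$.

**Corollary 4.5.** *With unit steps, the conclusions of Theorem 4.4 hold for the Kaufman iteration whenever $\kappa>3+2\sqrt2$, and for the Golub-Pereyra iteration whenever $\kappa>7+4\sqrt3$. Between these two values, there are global minimizers that attract the Golub-Pereyra iteration and are unstable for the Kaufman iteration.*

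*Proof.* Apply Theorems 3.2 and 4.4 with $\alpha=1$ and $\theta\in\{0,1\}$. $\square$

The two-term model tolerates no spread of the weights at all.

**Corollary 4.6.** *For every $\kappa>1$, there is a problem with $\kappa(W)=\kappa$ and a unique nondegenerate solution at which $M^TM-L^TL$ has a negative eigenvalue. This solution is unstable for the two-term iteration, for every step length $\alpha>0$.*

*Proof.* Let $\mu$ be given by (2.4). Fix a compact interval $J\subset(\sqrt{1-\mu^2},1)$ of positive length, and take $k$ such that Theorem 4.3 applies for every $g\in J$. Then $H_{-1}[C]=(1-\mu^2-g^2)p^2<0$.

The map $M$ does not depend on $g$ and is injective on horizontal directions, while $L$ is proportional to $g$. So $H_{-1}$ is nonsingular on horizontal directions for all but finitely many $g\in J$. For such a $g$, the operator $H_{-1}^{-1}H$ is similar to $H^{1/2}H_{-1}^{-1}H^{1/2}$, which has a negative eigenvalue. Hence $DT$ has an eigenvalue greater than one. $\square$

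### 4.4 Cycles that pass the monotonicity test

Mere decrease of the cost does not guarantee convergence of a general descent method [7, Section 6.3]. For the Kaufman iteration, this failure occurs immediately above the threshold, and already in size $2\times2$. The weight pattern below was used by Srebro and Jaakkola [18] to exhibit local minima.

**Theorem 4.7.** *Let $k=1$ and*
$$
W=\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix},\qquad W\odot X=\begin{pmatrix}1+2\mu&1-2\mu\\1-2\mu&1+2\mu\end{pmatrix}.
$$
*Suppose that $\kappa(W)$ exceeds $3+2\sqrt2$ by a sufficiently small amount. Then there is a nonempty open set of starting points from which every unit Kaufman step strictly decreases $\psi$, while the iterates approach a cycle of two nonstationary points.*

*Proof.* Put $\gamma=1/(1-\mu^2)$, so that the threshold corresponds to $\gamma=2$. Let
$$
A(u)=(1+u,1-u)^T,\qquad A'=(1,-1)^T,\qquad s_\pm=1+u^2\pm2\mu u .
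$$
The two entries of $B$ are $b_\pm=(1\pm2\mu u)/s_\pm=1-u^2/s_\pm$. Direct computation gives
$$
\begin{aligned}
\psi(u)-\psi(0)&=2u^2-u^4\big(s_+^{-1}+s_-^{-1}\big)=2u^2-2u^4+O(u^6),\\
\|MA'\|^2&=\frac2\gamma\Big(\frac{b_+^2}{s_+}+\frac{b_-^2}{s_-}\Big)=\frac4\gamma\big(1+(4\mu^2-3)u^2\big)+O(u^4).
\end{aligned}
$$
The Kaufman step is $t\big(A'-\frac u{1+u^2}A(u)\big)$, where
$$
t=-\frac{\psi'(u)}{\|MA'\|^2}=-\gamma u+\gamma(4\mu^2-1)u^3+O(u^5).
$$
The next value of $u$ is $u+t\big(1-\frac{tu}{1+u^2}\big)^{-1}$. This is an odd analytic function of $u$, which we write as $-u\,\chi(u^2,\gamma)$. Using $\gamma\mu^2=\gamma-1$, we obtain
$$
\chi(v,\gamma)=(\gamma-1)\big(1-(\gamma+4)v\big)+O(v^2).
$$

Fix a small $u_0>0$. For all $\gamma$ close enough to $2$, the following hold on $(0,u_0]$: $\psi'>0$, the function $u\chi(u^2,\gamma)$ is strictly increasing, and $\chi(u^2,\gamma)$ is strictly decreasing with $\chi(u_0^2,\gamma)<1$.

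If $\gamma>2$, then $\chi(0,\gamma)>1$, so $\chi(u_*^2,\gamma)=1$ for a unique $u_*\in(0,u_0)$. Start with $u_*<|u|<u_0$. The iterates alternate in sign, and their moduli decrease strictly to $u_*$. Since $\psi$ is even, it decreases strictly at each step. Finally, $\psi'(\pm u_*)\ne0$. $\square$

**Remark 4.8.** On these orbits, a safeguard that acts only when the cost increases, as in [19, Section 6.1], is never called. A stopping test on the change of the cost is eventually satisfied, although the gradient stays away from zero. The point $u=0$ is a local minimizer, but not a global one. $\blacksquare$

## 5 The case of missing values

For binary weights, Lemma 2.1 gives no information. The next theorem shows that no constant step length works, even in rank one.

**Theorem 5.1.** *For every $n\ge6$, there is an $n\times n$ problem with $k=1$ and binary weights whose solution is unique, regular and nondegenerate. This solution is unstable for (2.2) whenever*
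$$
0\le\theta\le1\qquad\text{and}\qquad\alpha>\frac{30\sqrt n}{n-5}.
$$

*Proof.* Observe the entries $(j,j)$ and $(j+1,j)$, with indices modulo $n$. They form a cycle of length $2n$. For an observed entry $e$, put $\epsilon_e=1$ on the diagonal and $\epsilon_e=-1$ otherwise. Let
$$
\beta=n^{1/(2n-2)},\quad A_i=\beta^i,\quad B_j=\beta^{-j},\quad Y=AB,\quad g=\frac1{7\sqrt n},\quad X_e=Y_e+\frac{\epsilon_eg}{Y_e}.
$$
The observed entries of $Y$ are $1$ on the diagonal, $\beta>1$ below it, and $n^{-1/2}$ in the corner $(1,n)$. Hence $\|X-Y\|_W^2\le3ng^2=3/49$.

Let $Y'$ have rank at most one and satisfy $\varphi(Y')\le\varphi(Y)$. Then $\|Y'-Y\|_W\le2\sqrt3/7<1/2$. So the ratios $t_e=Y'_e/Y_e$ are at least $1/2$, except possibly in the corner.

The rank condition says that the product of the $t_e$ on the diagonal equals the product of the others. The corner ratio is therefore positive, and $\sum_e\epsilon_e\log t_e=0$. The function $t-1-\log t$ is nonnegative, and is at most $(t-1)^2$ for $t\ge1/2$. Thus
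$$
2\varphi(Y')-2\varphi(Y)=\|Y'-Y\|_W^2-2g\sum_e\epsilon_e(t_e-1-\log t_e)\ge(1-2g)\|Y'-Y\|_W^2 .
$$
So $Y'$ agrees with $Y$ on the observed entries. These are nonzero and form a connected pattern, whence $Y'=Y$. The same inequality holds for all rank-one $Y'$ near $Y$, and gives $H[C]\ge(1-2g)\|MC\|^2$.

Write $C_i=A_ix_i$, and put $\eta_j=x_{j+1}-x_j$ and $\omega_j=Y_{j+1,j}^2$. On the two observed entries of column $j$, let $y_j=(1,\sqrt{\omega_j})^T$. Then
$$
(QC)_j=\frac{x_j+\omega_jx_{j+1}}{1+\omega_j}\,y_j,\qquad (LC)_j=-\frac{g\eta_j}{1+\omega_j}\,y_j .
$$
Since $\sum_j(x_j+x_{j+1})\eta_j=0$, we find
$$
\|MC\|^2=\sum_j\frac{\omega_j\eta_j^2}{1+\omega_j},\qquad
\|LC\|^2=\sum_j\frac{g^2\eta_j^2}{1+\omega_j},\qquad
2\langle QC,LC\rangle=g\sum_j\frac{1-\omega_j}{1+\omega_j}\eta_j^2 .
$$
In particular, $MC=0$ only when $C$ is a multiple of $A$, so the minimizer is nondegenerate.

Take $x_i=i+\text{const}$, with the constant chosen to make $C$ horizontal. Then $\eta_j=1$ for $j<n$, while $\eta_n=1-n$ and $\omega_n=1/n$. Therefore
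$$
\|LC\|^2\le\frac n{49}\le\frac{n-1}2\le\|MC\|^2\le2n ,
$$
and
$$
H[C]\ge2\langle QC,LC\rangle\ge g\Big(\frac{(n-1)^3}{n+1}-(n-1)\Big)\ge\frac{\sqrt n\,(n-5)}7 .
$$
For $0\le\theta\le1$ we have $H_\theta[C]\le15n/7$. The form (2.3) is thus negative for the stated values of $\alpha$. $\square$

For example, unit steps fail for $n=1000$. In the other direction, a step length depending only on $n$ is always safe at a nondegenerate rank-one solution.

**Theorem 5.2.** *Let $k=1$ and $W\ge0$. Let $AB$ solve (P0), with $A$ regular. Then $H[C]\le n\|MC\|^2$ for every $C$. If this solution is nondegenerate, it is attracting for every $\theta\ge0$ and $0<\alpha<2/n$.*

*Proof.* Let $m_j$ be the scalar $F_j^+\operatorname{diag}(\sqrt{W_j})C$. Put $K_j=\|(MC)_j\|^2$ and $\ell_j=B_jC^TG_j$. Stationarity gives $\sum_j\ell_j=0$, and $\langle QC,LC\rangle=\sum_jm_j\ell_j$.

For real $z$ distinct from all $m_j$, let $Y(z)$ have columns $(zA-C)B_j/(z-m_j)$. It has rank at most one, and its $j$-th column differs from $AB_j$ by $-(C-m_jA)B_j/(z-m_j)$. Global optimality gives
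$$
\Phi(z):=2\varphi(Y(z))-2\varphi(AB)=\sum_j\Big(\frac{K_j}{(z-m_j)^2}+\frac{2\ell_j}{z-m_j}\Big)\ge0 .
$$
Moreover, $z^2\Phi(z)\to H[C]+\|LC\|^2$ as $z\to\infty$.

Let $\nu_1,\dots,\nu_s$ be the distinct values of the $m_j$. Then $\Phi(z)\prod_l(z-\nu_l)^2$ is a nonnegative polynomial of degree at most $2s-2$. On the real line, it is the squared modulus of a complex polynomial of degree at most $s-1$. By partial fractions,
$$
\Phi(z)=\Big|\sum_l\frac{\rho_l}{z-\nu_l}\Big|^2
$$
for some complex numbers $\rho_l$. Comparing double poles gives $\sum_l|\rho_l|^2=\|MC\|^2$. Letting $z\to\infty$, we obtain
$$
H[C]\le\Big|\sum_l\rho_l\Big|^2\le n\|MC\|^2 .
$$
The last assertion follows from (2.3). $\square$

## 6 Conclusions and discussion

For positive weights and $\theta\ge0$, the sign of $(2-\alpha)(\alpha+2\theta)-\alpha^2q^2$ decides the worst-case local stability of the iteration (2.2). For the Kaufman iteration, it also decides global convergence.

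This gives two rules that use only the weights. A step length below $8\kappa/(\kappa+1)^2$ removes the need for a line search. Alternatively, the choice $\theta=q^2/2$ makes unit steps locally convergent at every nondegenerate minimizer. When $\kappa(W)>3+2\sqrt2$, Theorem 4.7 shows that unit Kaufman steps need a stronger acceptance test than simple decrease.

The negative results are worst-case statements with nonzero residuals. They do not contradict the good behaviour of damped variable projection reported in [9, 13], and they do not apply to methods that enforce sufficient decrease [15].

Several questions remain open.

- We have not decided the case of equality in (3.2).
- For weight ratios between $3+2\sqrt2$ and $7+4\sqrt3$, we have proved only local convergence of the unit Golub-Pereyra iteration.
- The examples of Theorem 4.4 are very large: just above the Kaufman threshold, the proof uses $k=4^7$. For a fixed small rank, the threshold at which a global minimizer can become unstable may be higher.
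- With missing values and $k=1$, Theorems 5.1 and 5.2 place the largest safe step length between the orders $n^{-1}$ and $n^{-1/2}$.

## References

1. P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.
2. S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury and F. Vatan. A new proof for the existence of mutually unbiased bases. *Algorithmica* 34 (2002), 512–528.
3. P. O. Boykin, M. Sitharam, M. Tarifi and P. Wocjan. Real mutually unbiased bases. arXiv:quant-ph/0502024.
4. A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75 (1997), 436–480.
5. P. J. Cameron and J. J. Seidel. Quadratic forms over $GF(2)$. *Indag. Math.* 35 (1973), 1–8.
6. G. Chen et al. Variable projection algorithms: theoretical insights and a novel approach for problems with large residual. arXiv:2402.13865.
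7. J. E. Dennis and R. B. Schnabel. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*. Prentice-Hall, 1983.
8. G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10 (1973), 413–432.
9. J. H. Hong and A. Fitzgibbon. Secrets of matrix factorization: approximations, numerics, manifold optimization and random restarts. *Proc. ICCV*, 2015.
10. R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
11. L. Kaufman. A variable projection method for solving separable nonlinear least squares problems. *BIT* 15 (1975), 49–57.
12. T. Okatani and K. Deguchi. On the Wiberg algorithm for matrix factorization in the presence of missing components. *Int. J. Comput. Vis.* 72 (2007), 329–337.
13. T. Okatani, T. Yoshida and K. Deguchi. Efficient algorithm for low-rank matrix factorization with missing components and performance comparison of latest algorithms. *Proc. ICCV*, 2011. A damped version of the algorithm in [12].
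14. G. Olikier, A. Uschmajew and B. Vandereycken. Gauss–Southwell type descent methods for low-rank matrix optimization. arXiv:2306.00897.
15. J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd edition. Springer, 2006.
16. A. Ruhe. Numerical computation of principal components when several observations are missing. Technical report, Umeå University, 1974.
17. A. Ruhe and P.-Å. Wedin. Algorithms for separable nonlinear least squares problems. *SIAM Review* 22 (1980), 318–337.
18. N. Srebro and T. Jaakkola. Weighted low-rank approximations. *Proc. ICML*, 2003.
19. P. Terray. Variable projection framework for the reduced-rank matrix approximation problem by weighted least-squares. arXiv:2505.03347.
20. T. Wiberg. Computation of principal components when data are missing. *Proc. Second Symposium on Computational Statistics*, 1976, 229–236.
21. P. Zilber and B. Nadler. GNMR: a provable one-line algorithm for low rank matrix recovery. arXiv:2106.12933.
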